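# PILOT: The Minimax Value of Feedback between Collocation and Experimental Points for Periodic Linear Elliptic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed methods learn the solution of $\mathcal Nu=f$ from *collocation points*, which reveal $f$, and costly *experimental points*, which reveal $u$. PINNACLE (Lau et al., 2024) selects both types adaptively and jointly. We determine how much any such scheme can gain in the worst case. The operator $\mathcal N$ is linear, elliptic and invertible, with smooth coefficients, on a torus of dimension $d\ge2$. The source ranges over a ball of $W^s_p$ with $1<p<\infty$ and integer $s>d/p$, the data are exact, and the error is measured in $L_q$.

For $m$ experimental and $n\ge m$ collocation points, we find the randomized minimax error under all 16 patterns in which values of one type may steer the locations of either type. The bounds match up to constants, or up to logarithms when $q=\infty$ and at two critical exponents. Only two rates occur, according to whether collocation values may steer anything. Hence joint selection has the same rate as separately adaptive selection, and no feedback improves the rate if $p\le2$ or $q\le p$. For some other exponents, adaptivity gives a polynomial gain when both types are present, although it gives none with either type alone. The largest gain is $n^{1/8}$, up to logarithms. The lower bounds rest on a construction of arbitrarily many non-radiating sources that are sparse and disjoint but have overlapping solutions.

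## 1 Introduction

Physics-informed neural networks (PINNs) are trained on several kinds of points (Raissi et al., 2019). Collocation (CL) points cost computation, while experimental (Exp) points cost measurements and are usually scarce. Lau et al. (2024) proposed choosing them together, so that what is learned from one type guides the placement of the other. Their algorithm, PINNACLE, performs well empirically and is motivated by a generalization bound.

That bound leaves open what error is achievable with given budgets. It also leaves open which part of the feedback is useful: adaptivity within a type, or cross information between types. Optimal rates are known for CL points alone (Heinrich, 2006, 2009; Bonito et al., 2024). For two budgets, Leroux et al. (2026) recently gave upper bounds for a greedy kernel method. We know of no matching bounds for adaptive selection of both types.

We answer both questions for linear elliptic equations on the torus with sources in a Sobolev ball. As an example, take $u-\Delta u=f$ in two dimensions, with $\|f\|_{W^1_4}\le1$ and error in the maximum norm. With $n$ CL points, the minimax errors are as follows, up to logarithms.

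| Permitted feedback | No Exp points | $\sqrt n$ Exp points | $n$ Exp points |
|---|---|---|---|
| None | $n^{-1}$ | $n^{-9/8}$ | $n^{-5/4}$ |
| Exp values steer both types | $n^{-1}$ | $n^{-9/8}$ | $n^{-5/4}$ |
| CL values steer only Exp points | $n^{-1}$ | $n^{-5/4}$ | $n^{-5/4}$ |
| CL values steer only CL points | $n^{-1}$ | $n^{-5/4}$ | $n^{-5/4}$ |
| Unrestricted | $n^{-1}$ | $n^{-5/4}$ | $n^{-5/4}$ |

Here one round of feedback from the CL values lets $\sqrt n$ experiments do the work of $n$. Our contributions are the following.

- We formalize the flow of information between point types as a *feedback graph* (Sec. 3).
- We construct solutions that both types of points tend to miss (Sec. 4.1). These give lower bounds for every selection rule, architecture and optimizer (Sec. 4.2).
- We give a rule, PILOT, that matches the bounds for every graph with at most one round of feedback. A logarithmic loss occurs only in the exceptional cases named in the abstract (Sec. 5).
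- We compute the gain from feedback as a function of the two budgets (Sec. 6).

The mechanism by which adaptivity helps in computing many means, including the exponent $1/8$, was discovered by Heinrich (2024a,b). Appendix B explains what we borrow and what we add.

## 2 Background

**Training points.** Following Lau et al. (2024), a training point is a location $x$ together with a type. An Exp point returns $u(x)$ and a CL point returns $f(x)$. Their generalization bound concerns these two types and the $L_1$ error. We use the same two types, with periodic boundary conditions.

**The equation.** Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Throughout, $\mathcal N$ is a linear elliptic differential operator of order $k\ge2$ with smooth real coefficients, and it is bijective on $C^\infty(\mathbb T)$. We write $G$ for its inverse and $G(x,y)$ for its Green's function.

**The solution class.** Fix $1<p<\infty$, $1\le q\le\infty$ and an integer $s>d/p$. Set
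$$\mathcal U=\{Gf:\|f\|_{W^s_p}\le1\},\qquad a=(1/p-1/q)_+ .$$
By elliptic regularity, $\mathcal U$ is the unit ball of $W^{s+k}_p$ in an equivalent norm. For $p=2$ this is a reproducing kernel Hilbert space.

## 3 Point Selection Problem Setup

A *rule* draws a random seed, queries at most $m$ Exp points and $n$ CL points one at a time, and outputs a function $\hat u$. Each query may depend on the seed and on all earlier answers. The output is any measurable function of the seed and the answers. The error of the rule is
$$\sup_{u\in\mathcal U}\mathbb E\|u-\hat u\|_q .$$
PINNACLE is such a rule, provided that $n$ counts every point at which $f$ is evaluated, including the candidate pools.

A *feedback graph* $\Gamma$ is a subset of the four edges
$$\mathrm{Exp}\to\mathrm{Exp},\quad \mathrm{Exp}\to\mathrm{CL},\quad \mathrm{CL}\to\mathrm{Exp},\quad \mathrm{CL}\to\mathrm{CL}.$$
In a *$\Gamma$-rule*, the order of types is fixed in advance. Each location of type $B$ is a function of the seed and of earlier answers of those types $A$ for which $A\to B$ lies in $\Gamma$. The rule knows $\mathcal N$, the class and both budgets, and its output may use all the data. Let $\mathrm{Err}_\Gamma(m,n)$ be the infimum of the error over $\Gamma$-rules.

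The empty graph describes non-adaptive selection. The graph $\{\mathrm{Exp}\to\mathrm{Exp},\mathrm{CL}\to\mathrm{CL}\}$ describes *separately adaptive* selection.

## 4 Lower Bounds for Joint Selection

### 4.1 Solutions That Both Point Types Miss

The usual bump functions do not suffice for a lower bound. A narrow bump in $f$ changes $u$ far away, where an exact experiment can detect it. A bump in $u$ that fits between the experiments is detected by CL points, unless it is much narrower still. We therefore need solutions that are compactly supported and wide, but whose sources occupy little volume.

**Proposition 1 (Sparse non-radiating sources).** *Let $T\subset\mathbb T$ be a cube of side $\ell\le1/2$, and let $J=t^d$ with $t\in\mathbb N$. There are smooth functions $w_1,\dots,w_J,\zeta$ supported in the interior of $T$, and pairwise disjoint sets $O_1,\dots,O_J\subset T$ with $|O_j|\le\ell^d/J$, such that for every $j$:*

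1. *$\mathcal Nw_j$ and all its derivatives vanish outside $O_j$;*
2. *$|\partial^\alpha\mathcal Nw_j|\lesssim(t/\ell)^{|\alpha|}$ for $|\alpha|\le s$;*
3. *$|\zeta|\le1$ and $\int\zeta w_j\gtrsim\ell^{k+d}/J$.*

*The constants do not depend on $T$ or $J$.*

The proof is in Appendix D. We replace the source of a wide bump by narrow spikes, which leak a small field. We cancel the leak by further spikes in a surrounding shell, and repeat. The leak decays geometrically while the required resolution grows only polynomially, so the process converges with all derivatives.

### 4.2 The Two Rates

For $1\le m\le n$ define
$$\mathcal R_0(m,n)=n^{-s/d}\Big[n^{a-k/d}+m^{a-k/d}\Big(\frac mn\Big)^{1-1/p}+m^{a-k/d}\Big(\frac mn\Big)^{1/2}\Big],$$
$$\mathcal R_1(m,n)=n^{-s/d}\Big[n^{a-k/d}+m^{a-k/d}\Big(\frac mn\Big)^{1-1/p}+m^{-k/d}\Big(\frac mn\Big)^{1/2}\Big].$$
They differ by the factor $m^a$ in the last term. Put $\mathcal R_\Gamma=\mathcal R_1$ if $\Gamma$ has an edge leaving CL, and $\mathcal R_\Gamma=\mathcal R_0$ otherwise.

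**Theorem 1 (Lower bound).** *Under the assumptions of Sec. 2, let $1\le m\le n$. Every rule has error $\gtrsim\mathcal R_1(m,n)$. If $\Gamma$ has no edge leaving CL, every $\Gamma$-rule has error $\gtrsim\mathcal R_0(m,n)$.*

Theorem 1 is proved in Appendix E. Neither bound loses a logarithmic factor.

## 5 Proposed Method

### 5.1 Dyadic Approximation

Let $\mathcal D_j$ be the partition of $\mathbb T$ into $M_j=2^{jd}$ half-open dyadic cubes. Put $K=\max(s,k+1)$, and let $\mathbb P$ be the polynomials of degree less than $K$ in each variable. Let $P_j$ be the $L_2$ projection onto functions that belong to $\mathbb P$ on each cube of $\mathcal D_j$.

For a cube $c+[0,\eta)^d$ and a shift $\theta\in[0,1)^d$, the *shifted grid* consists of the points
$$x_\nu=c+\eta(\nu+\theta)/K,\qquad \nu\in\{0,\dots,K-1\}^d .$$
Values on this grid determine an interpolant in $\mathbb P$.

Let $C_*$ be a sufficiently large constant, and suppose $m\ge C_*$; smaller budgets are treated in Appendix F. Let $j_0\le L$ be the largest integers with $C_*M_{j_0}\le m$ and $C_*M_L\le n$. Write
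$$M_*=M_{j_0}\asymp m,\qquad N=M_L\asymp n,\qquad i_j=j-j_0+1 .$$
For $T\in\mathcal D_j$ and $Q\in\mathcal D_L$, define the weights
$$\omega_T(y)=\big(1+2^j\operatorname{dist}(y,T)\big)^{-d-1},\qquad \omega_{TQ}=\sup_{y\in Q}\omega_T(y).$$

### 5.2 PILOT Algorithm

The rule interpolates $f$, corrects the resulting solution by Monte Carlo, and then uses the experiments to remove the coarse scales of the remaining error. A pilot sample shows where the residual is large. The variant PILOT-C sends more CL points there, PILOT-E sends more Exp points there, and PILOT-0 ignores the pilot.

**Algorithm 1 (PILOT).**

1. **Residual.** Interpolate $f$ on the unshifted grid of each $Q\in\mathcal D_L$, obtaining $\Pi f$. Let $R=(f-\Pi f)/\lambda$, where $\lambda=CN^{-s/d}$ and $C$ is a large constant.

2. **Pilot.** Evaluate $\rho_Q=|R|$ at an independent uniform point of each $Q$. Put
$$\widehat W_T=\sum_Q\omega_{TQ}\rho_Q^2,\qquad \mu_T=\sum_Q\omega_{TQ}\rho_Q^p .$$

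3. **Allocation.** Start with $N_Q=1$ for all $Q$ and with the partition $\mathcal P=\mathcal D_{j_0}$.
   - PILOT-0 changes nothing.
   - PILOT-C sets
   $$N_Q=1+\Big\lfloor\sum_{j=j_0}^{L-1}\frac{M_j}{i_j^2N}\sum_{T\in\mathcal D_j}\omega_{TQ}\widehat W_T\Big\rfloor .$$
   - PILOT-E refines $\mathcal P$ recursively. For $j<L$, it splits a cube $T\in\mathcal D_j$ into its children when $\mu_T>i_j^2N/M_*$.

4. **Collocation.** Draw $N_Q$ fresh independent uniform points $Y_{Q,i}$ in each $Q$. Set
$$\tilde v=P_L\sum_Q\sum_{i=1}^{N_Q}\frac{R(Y_{Q,i})}{NN_Q}\,G(\cdot,Y_{Q,i}),\qquad \tilde u=G\Pi f+\lambda\tilde v .$$

5. **Experiments.** Observe $u$ on a uniformly shifted grid in each cube of $\mathcal P$, using fresh shifts. With $I_{\mathcal P}$ the piecewise interpolation on these grids, output $\hat u=\tilde u+I_{\mathcal P}(u-\tilde u)$.

PILOT-0 uses the empty graph. PILOT-C uses only $\mathrm{CL}\to\mathrm{CL}$, and PILOT-E uses only $\mathrm{CL}\to\mathrm{Exp}$.

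Call the parameters *regular* if $q<\infty$ and $k/d\notin\{a+\frac12,\ a+1-\frac1p\}$.

**Theorem 2 (Upper bound).** *Under the assumptions of Sec. 2, let $1\le m\le n$. For every $\Gamma$, one of the three variants is a $\Gamma$-rule with error $\lesssim\mathcal R_\Gamma(m,n)$ for regular parameters, and $\lesssim\mathcal R_\Gamma(m,n)\log^3(n+1)$ otherwise.*

Theorem 2 is proved in Appendix F.

## 6 Results and Discussion

Let
$$\gamma=\Big(\min\Big\{\frac12-\frac1p,\ \frac kd-\frac12-a\Big\}\Big)_+ .$$

**Corollary 1.** *The following hold for regular parameters, and up to logarithmic factors for all parameters of Sec. 2.*

1. *For $1\le m\le n$, $\mathrm{Err}_\Gamma(m,n)\asymp\mathcal R_\Gamma(m,n)$. Unrestricted rules and separately adaptive rules both have minimax error $\asymp\mathcal R_1$.*
2. *The ratio of the non-adaptive to the unrestricted minimax error is*
$$\asymp\min\{m^a,(n/m)^\gamma\}\le n^{1/8}.$$
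3. *With one type of point, the rate does not depend on $\Gamma$:*
$$\mathrm{Err}_\Gamma(0,n)\asymp n^{-s/d}\big(n^{a-k/d}+n^{-\min(1/2,\,1-1/p)}\big),\qquad \mathrm{Err}_\Gamma(m,0)\asymp m^{a-(s+k)/d}.$$

The proof is in Appendix G.

**When feedback helps.** A polynomial gain is possible exactly when
$$2<p<q\quad\text{and}\quad k/d>1/2+a. \tag{1}$$
It is largest at $m\asymp n^{\gamma/(a+\gamma)}$, where its exponent is $a\gamma/(a+\gamma)$. The example in Sec. 1 has $a=\gamma=1/4$, so it attains the exponent $1/8$.

**Why both types are needed.** At a scale with $M$ cells, the problem resembles computing $M$ means from $n$ samples. With CL points alone, the worst scale is $M=1$ or $M=n$, and adaptivity is useless at both. Experiments remove the scales $M<m$. This exposes an intermediate scale, at which it pays to find the cells with large residuals.

**The Hilbert case.** For $p=2$ and $q\le2$, which includes the $L_1$ error of Lau et al., the minimax error is
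$$n^{-s/d}\big(m^{1/2-k/d}n^{-1/2}+n^{-k/d}\big),$$
up to logarithms if $d=2k$. Two independent stratified designs attain it. For second-order equations, $m\le n$ experiments can thus improve the rate polynomially in dimensions two and three, but not in higher dimensions.

**Limitations.** These are worst-case statements about numbers of evaluations. PILOT uses the Green's function, and we do not claim that a trained network attains its rates. Adaptive selection may also speed up optimization or help on particular solutions. The hyperbolic, parabolic, nonlinear and inverse problems tested by Lau et al. are outside our assumptions.

## 7 Conclusion

For periodic linear elliptic equations on Sobolev balls, the rate of joint point selection depends on one property of the feedback: whether collocation values are used to choose points. Using them once, for either type of point, gives the optimal rate. The exact logarithmic factors for non-regular parameters remain undetermined.

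## 8 Reproducibility Statement

This paper contains no numerical experiments. The standard results we use are stated in Appendix C, and the proofs are in Appendices D–G.

## Appendix A: Notations

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\mathcal N,d,s,p,q$, and on the order of differentiation where one appears. Distances are taken on the torus. The symbol $|A|$ denotes volume for a region and cardinality for a finite set. We write $\mathcal N^*$ for the formal adjoint and $G^*\varphi(y)=\int G(x,y)\varphi(x)\,dx$.

## Appendix B: Related Works

**One type of point.** Heinrich (2006, 2009) determined randomized rates for elliptic equations and related Sobolev embeddings from values of the source. Bonito et al. (2024) determined deterministic rates from source and boundary values. Neither setting includes interior values of the solution. Corollary 1(3) is essentially known and is included for comparison.

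**Two types of points.** The joint selection problem is due to Lau et al. (2024). Leroux et al. (2026) bound the uncertainty of a two-phase greedy kernel method by a sum of two terms, one for each budget. They allow operators with a null space. Their locations do not depend on observed values, so their rule has the empty feedback graph. Doumèche (2026) finds minimax rates for noisy solution values at random locations under an approximate PDE constraint, without a collocation budget.

**The power of adaptivity.** The closest mathematical work is Heinrich (2024a,b), who found a gap of order $n^{1/8}$, up to logarithms, for vector-valued means and parametric integration. After rescaling, the last two terms of $\mathcal R_0$ and $\mathcal R_1$ are his rates for computing $m$ means. Our four hard distributions, the pilot allocation in PILOT-C and the randomly shifted interpolation follow his ideas. Larger gaps are known for other linear problems (see Krieg et al., 2024).

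His lower bounds concern algorithms that see only the integrand. Our rules also see exact, adaptively chosen, nonlocal functionals of it. Proposition 1 is what overcomes this. To our knowledge, that proposition, the two-budget rates, the classification of feedback graphs and the optimality of adapting only the experiments are new.

**Other borrowed ideas.** Infinite sums of point charges with no exterior field go back to Wolff (1921). The refinement in PILOT-E is in the manner of Birman and Solomjak (1967). Appendix F uses multiwavelets as in Alpert (1993).

## Appendix C: Background on Standard Estimates

**Green's function.** The inverse $G$ is a pseudodifferential operator of order $-k$ (Shubin, 2001, §8). The standard mapping and kernel estimates (Stein, 1993, Ch. VI) give the following. The operator $G$ is bounded from $W^r_p$ to $W^{r+k}_p$ for $1<p<\infty$. Its kernel is smooth off the diagonal, and since $d\ge2$,
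$$|\partial_x^\alpha\partial_y^\beta G(x,y)|\lesssim|x-y|^{-d+\min(1,\,k-|\alpha|-|\beta|)}. \tag{2}$$
The pointwise derivatives of order at most $k-1$ are also weak derivatives. In particular, $G$ is bounded on $L_1$ and maps $L_\infty$ into continuous functions.

**Interpolation.** The Lagrange polynomials $\Lambda_\nu\in\mathbb P$ of a shifted grid are bounded on their cube, uniformly in the cube and the shift. On a cube $Q$ of side $\eta$, the Bramble–Hilbert lemma and Sobolev embedding (Brenner and Scott, 2008, Ch. 4) give
$$\inf_{\deg\pi<r}\|g-\pi\|_{L_1(Q)}\lesssim\eta^r|g|_{W^r_1(Q)},\qquad \sup_Q|f-If|\lesssim\eta^{s-d/p}|f|_{W^s_p(Q)}, \tag{3}$$
where $I$ is interpolation on a shifted grid.

**Probability.** We use three inequalities.

- *Khintchine:* for independent uniform signs, $\mathbb E|\sum\epsilon_ic_i|\gtrsim(\sum c_i^2)^{1/2}$.
- *Chernoff:* a sum of independent $[0,\tau]$-valued variables with total mean $W$ is below $W/2$ with probability at most $e^{-W/(8\tau)}$.
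- *Rosenthal:* for independent centered $X_i$ and $1\le q<\infty$,
$$\Big(\mathbb E\Big|\sum X_i\Big|^q\Big)^{1/q}\le Cq\Big[\Big(\sum\mathbb EX_i^2\Big)^{1/2}+\Big(\sum\mathbb E|X_i|^q\Big)^{1/q}\Big],$$
with an absolute constant $C$. See Johnson et al. (1985) for $q>2$; for $q\le2$ it follows from Jensen's inequality.

## Appendix D: Proof of Proposition 1

Center $T$ at the origin.

**Step 1: Moving a source onto a sparse set.** Let $\theta_1,\dots,\theta_J$ be the centers of the $J$ congruent subcubes of $[0,1)^d$. For a cube $Q$ of side $\eta$, let $x_{\nu,j}$ and $\Lambda_{\nu,j}$ be the nodes and Lagrange polynomials for the shift $\theta_j$. As $(\nu,j)$ varies, the *small cubes* of side $h=\eta/(Kt)$ centered at $x_{\nu,j}$ tile $Q$. Those with a given $j$ occupy a fraction $1/J$ of it.

Fix $\kappa\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\kappa\pi=\pi(0)$ for all $\pi\in\mathbb P$. Define
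$$D_{Q,j}g=\sum_\nu\Big(\int_Qg\Lambda_{\nu,j}\Big)\,h^{-d}\kappa\Big(\frac{\cdot-x_{\nu,j}}h\Big).$$
This function is supported in the open small cubes with index $j$. Lagrange's formula shows that $D_{Q,j}g-1_Qg$ is orthogonal to $\mathbb P$. Also,
$$\|D_{Q,j}g\|_1\lesssim\|g\|_{L_1(Q)},\qquad \|\partial^\alpha D_{Q,j}g\|_\infty\lesssim(t/\eta)^{d+|\alpha|}\|g\|_{L_1(Q)}. \tag{4}$$

**Step 2: Shells.** For $i\ge0$ put
$$r_i=\frac\ell4-\frac{\ell}{8(i+1)},\qquad \delta_i=r_{i+1}-r_i=\frac{\ell}{8(i+1)(i+2)},\qquad \eta_i=\varepsilon\delta_i(\delta_i/\ell)^{d/k}.$$
The constant $\varepsilon\le1/(4\sqrt d)$ is chosen below.

Using one fixed radial profile, take smooth cutoffs $\chi_i$ that equal $1$ for $|x|\le r_i$ and $0$ for $|x|\ge r_i+\delta_i/4$, with $|\partial^\alpha\chi_i|\lesssim\delta_i^{-|\alpha|}$. Let
$$A_0=\{|x|\le r_0+\delta_0/4\},\qquad A_i=\{r_i\le|x|\le r_i+\delta_i/4\}\quad(i\ge1).$$
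Let $\mathcal Q_i$ consist of the cubes of the grid $\eta_i\mathbb Z^d$ that meet $A_i$, and let $A_i^+$ be their union.

Each of these cubes has diameter at most $\delta_i/4$. Hence the sets $A_i^+$ are pairwise disjoint and lie in $\{|x|<\ell/4\}$. Moreover $\chi_{i+1}=1$ on $A_i^+$, and $\operatorname{dist}(A_i^+,A_{i+1})\ge\delta_i/2$.

Let $O_j$ be the union of the open small cubes with index $j$, over all $Q\in\mathcal Q_i$ and all $i$. These sets are pairwise disjoint, and $|O_j|\le\ell^d/J$.

**Step 3: The iteration.** Fix $j$. Start from $g_0=\mathcal N(\ell^k\chi_0)$, which satisfies $|\partial^\alpha g_0|\lesssim\ell^{-|\alpha|}$. Given a smooth $g_i$ supported in $A_i$, define
$$f_i=\sum_{Q\in\mathcal Q_i}D_{Q,j}g_i,\qquad v_i=G(f_i-g_i),\qquad g_{i+1}=\mathcal N(\chi_{i+1}v_i)-\chi_{i+1}\mathcal Nv_i .$$
Then $g_{i+1}$ is smooth and supported in $A_{i+1}$, and $\mathcal N(\chi_{i+1}v_i)=f_i-g_i+g_{i+1}$. Summing gives
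$$\mathcal N\Big(\ell^k\chi_0+\sum_{i=0}^I\chi_{i+1}v_i\Big)=\sum_{i=0}^If_i+g_{I+1}. \tag{5}$$

**Step 4: Geometric decay.** Let $x\in A_{i+1}$. On each $Q\in\mathcal Q_i$, the function $f_i-g_i$ is orthogonal to polynomials of degree less than $k$. We may therefore subtract from $y\mapsto\partial_x^\alpha G(x,y)$ its Taylor polynomial of degree $k-1$ on $Q$. By (2) and (4),
$$|\partial^\alpha v_i(x)|\lesssim\eta_i^k\,\delta_i^{-d-|\alpha|}\|g_i\|_1 .$$
Since $\delta_i/3\le\delta_{i+1}\le1$, Leibniz's rule yields
$$\|g_{i+1}\|_1\le C\ell^d\eta_i^k\delta_i^{-d-k}\|g_i\|_1=C\varepsilon^k\|g_i\|_1,$$
where $C$ does not depend on $\varepsilon,i,j,\ell$ or $J$. Take $C\varepsilon^k\le1/2$. Then $\|g_i\|_1\lesssim2^{-i}\ell^d$, and (4) gives
$$\|\partial^\alpha f_i\|_\infty\lesssim2^{-i}(\ell/\eta_i)^{d+|\alpha|}\,J\,(t/\ell)^{|\alpha|}.$$

The ratio $\ell/\eta_i$ is independent of $\ell$ and grows polynomially in $i$. Thus $F_j=\sum_if_i$ converges uniformly with all derivatives. The function $w_j=GF_j/J$ is smooth and satisfies properties 1 and 2.

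Apply $G$ to (5) and let $I\to\infty$. Since $G$ is bounded on $L_1$, the function $GF_j$ is an $L_1$ limit of functions supported in $\{|x|\le\ell/4\}$. Hence $w_j$ is supported there too.

**Step 5: The solution is not small.** Put $\zeta=c\,\ell^k\mathcal N^*g_0$, where the constant $c>0$ is small enough that $|\zeta|\le1$. For $i\ge1$, the supports of $g_0$ and $f_i$ are disjoint. Therefore
$$\int\zeta w_j=\frac{c\,\ell^k}J\int g_0f_0 .$$
Elliptic regularity gives $\|g_0\|_2\gtrsim\|\ell^k\chi_0\|_{W^k_2}\gtrsim\ell^{d/2}$. Since $f_0-g_0$ has mean zero on each $Q\in\mathcal Q_0$,
$$\Big|\int g_0(f_0-g_0)\Big|\lesssim\eta_0\|\nabla g_0\|_\infty\|g_0\|_1\lesssim\varepsilon\ell^d .$$
For a small enough constant $\varepsilon$, we obtain $\int g_0f_0\gtrsim\ell^d$. This proves property 3. ∎

## Appendix E: Proof of Theorem 1

We use finitely supported distributions on $\mathcal U$. By averaging over the seed, it suffices to bound the average error of each deterministic rule of the relevant kind. Fix such a rule.

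Let $M$ be the smallest $d$-th power with $M\ge16m$. Let $J$ be the smallest $d$-th power with $MJ\ge64n$. In this appendix $N=MJ$, so that $M\asymp m$ and $N\asymp n$. Tile $\mathbb T$ by $M$ congruent cubes $T$. Proposition 1 gives functions $w_{T,j}$, $\zeta_T$ and sets $O_{T,j}$.

For $S\in\{1,M\}$ and $B\in\{1,J\}$, draw a set $\mathcal A$ of $SB$ pairs $(T,j)$ as follows. Choose $S$ distinct cubes uniformly, and choose $B$ distinct indices uniformly and independently in each. With independent uniform signs, put
$$u=\xi\sum_{(T,j)\in\mathcal A}\epsilon_{T,j}w_{T,j},\qquad \xi=cN^{-s/d}\Big(\frac N{SB}\Big)^{1/p}.$$
Properties 1 and 2 give $u\in\mathcal U$ for a small constant $c$.

A run of the rule *touches* $(T,j)$ if it places an Exp point in $T$ or a CL point in $O_{T,j}$. Every run touches at most
$$mJ+n\le N/2 \tag{6}$$
pairs. Let $H\subset\mathcal A$ be the pairs not touched by the run on $u$.

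**Lemma 1.** *If $\mathbb E|H|\ge SB/2$, then*
$$\mathbb E\|u-\hat u\|_q\gtrsim N^{-s/d}M^{-k/d}\Big(\frac MN\Big)^{1-1/p}\Big(\frac MS\Big)^{1/p-1/q}B^{1/2-1/p}. \tag{7}$$

*Proof.* Changing signs in $H$ changes no answer, so it changes neither the run nor $H$. Condition on $\mathcal A$, on $H$ and on the other signs. The signs in $H$ are then independent and uniform, and $\hat u$ is fixed. Pairing each sign vector with its negative shows that the conditional error is at least $\xi\,\mathbb E_\epsilon\|\sum_H\epsilon_{T,j}w_{T,j}\|_q$.

Let $h_T\le B$ be the number of pairs of $H$ in $T$. Hölder's inequality gives $\|g\|_{L_q(T)}\ge M^{1-1/q}|\int\zeta_Tg|$. By property 3 and the inequalities of Jensen and Khintchine,
$$\mathbb E_\epsilon\Big\|\sum_H\epsilon_{T,j}w_{T,j}\Big\|_q\gtrsim\frac{M^{1-1/q-k/d}}N\,\big\|(\sqrt{h_T})_T\big\|_{\ell_q}.$$
At most $S$ of the $h_T$ are nonzero, so the last norm is at least $S^{1/q-1}B^{-1/2}|H|$. Take expectations and substitute $\xi$. ∎

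**Lemma 2.** *For every rule, $\mathbb E|H|\ge SB/2$ when $(S,B)$ is $(M,J)$, $(1,1)$ or $(M,1)$. For $\Gamma$-rules with no edge leaving CL, this also holds for $(1,J)$.*

*Proof.* Call the run on $u=0$ the *null run*.

*Case $(M,J)$.* This is (6).

*Case $(1,1)$.* By (6), the null run misses the chosen pair with probability at least $1/2$. In that event the actual run equals the null run.

*Case $(M,1)$.* Fix $T$, let $j_T$ be its chosen index, and condition on the choices in all other cubes. Consider the run on $u$ with the term in $T$ deleted. Its first $\lfloor J/4\rfloor$ CL points in $T$ do not depend on $j_T$. With probability at least $3/4$, they all miss $O_{T,j_T}$.

Suppose that they do, and that the actual run places no Exp point and at most $J/4$ CL points in $T$. By induction over the queries, the two runs coincide and $(T,j_T)\in H$. In the actual run, at most $m$ cubes contain an Exp point, and at most $4n/J\le M/16$ cubes contain more than $J/4$ CL points. Hence
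$$\mathbb E|H|\ge\tfrac34M-\tfrac1{16}M-\tfrac1{16}M\ge M/2 .$$

*Case $(1,J)$.* Suppose the null run has no Exp point in the chosen cube. The locations depend only on Exp answers. By induction, all Exp answers in the actual run are zero, and its locations are those of the null run. Thus $H$ always contains the pairs of the chosen cube that the null run misses. By (6), $\mathbb E|H|\ge N/(2M)=J/2$. ∎

We now insert these cases into (7).

- The cases $(1,1)$ and $(M,1)$ together give $n^{-s/d}m^{a-k/d}(m/n)^{1-1/p}$.
- The case $(M,J)$ gives $n^{-s/d}m^{-k/d}(m/n)^{1/2}$.
- If no edge leaves CL, the cases $(1,J)$ and $(M,J)$ together give $n^{-s/d}m^{a-k/d}(m/n)^{1/2}$.

Finally, a rule with budgets $(m,n)$ is also a rule with budgets $(n,n)$. The first bound with $m=n$ gives the remaining term $n^{-s/d}n^{a-k/d}$. ∎

## Appendix F: Proof of Theorem 2

If $q<p$, we bound the $L_q$ norm by the $L_p$ norm, which leaves $a=0$ unchanged. So assume $q\ge p$.

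If (1) fails, then $\mathcal R_0\asymp\mathcal R_1$. Indeed, the last term of $\mathcal R_0$ is at most its second term if $p\le2$. It equals the last term of $\mathcal R_1$ if $a=0$. It is at most the first term if $k/d\le1/2+a$. We therefore use PILOT-C and PILOT-E only under (1). Until the last paragraph of this appendix, assume $m\ge C_*$.

### F.1 Budgets and Error Decomposition

Write $b_Q=\sup_Q|R|$ and $V_Q=N\int_QR^2\le b_Q^2$. By (3) and the choice of $\lambda$,
$$\sum_Qb_Q^p\le N. \tag{8}$$
For $j\le L$, the decay of the weights gives
$$\sum_{T\in\mathcal D_j}\omega_{TQ}\lesssim1,\qquad \sum_Q\omega_{TQ}\lesssim N/M_j\quad(T\in\mathcal D_j). \tag{9}$$

**Budgets.** For PILOT-C, (8), (9) and $p>2$ give
$$\sum_QN_Q\lesssim N+\sum_Q\rho_Q^2\lesssim N .$$
For PILOT-E, we have $\sum_{T\in\mathcal D_j}\mu_T\lesssim N$. So $\lesssim M_*/i_j^2$ cubes are split at level $j$, and $|\mathcal P|\lesssim M_*$. Both budgets therefore hold in every run if $C_*$ is large. Dummy queries fix the order of types.

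Passing from a cube to its parent does not decrease $\mu_T$ and lowers the threshold. Hence every cube of level $j_0\le j<L$ that exceeds its threshold is in fact split. For each variant, let $\mathcal O_j$ be the cubes of $\mathcal D_j$ that are contained in a cube of $\mathcal P$. For PILOT-E these all satisfy $\mu_T\le i_j^2N/M_*$.

**Decomposition.** Let $v=GR$ and $e=v-\tilde v$, so that $u-\hat u=\lambda(e-I_{\mathcal P}e)$.

Each experimental node is uniform on a subcube that occupies a fraction $K^{-d}$ of its cube. For bounded $g$ and $q<\infty$, averaging over the shifts therefore gives $(\mathbb E\|I_{\mathcal P}g\|_q^q)^{1/q}\lesssim\|g\|_q$. For $q=\infty$, we have $\|I_{\mathcal P}g\|_\infty\lesssim\|g\|_\infty$ almost surely.

Apply this to $g=e-P_{\mathcal P}e$, where $P_{\mathcal P}$ projects onto piecewise polynomials on $\mathcal P$. Since $I_{\mathcal P}$ reproduces these polynomials, $e-I_{\mathcal P}e=g-I_{\mathcal P}g$. Expanding $g$ by levels yields
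$$\mathbb E\|u-\hat u\|_q\lesssim\lambda\Big(\|v-P_Lv\|_q+\sum_{j=j_0}^{L-1}\mathbb E\|e_j\|_q\Big),\qquad e_j=\sum_{T\in\mathcal O_j}1_T(P_{j+1}-P_j)e. \tag{10}$$

### F.2 The Error at One Scale

In F.2 and F.3, implicit constants do not depend on $q$.

For $T\in\mathcal D_j$, the range of $1_T(P_{j+1}-P_j)$ has fixed dimension. By rescaling, it has an orthogonal basis of functions $\varphi$ with $|\varphi|\le1$ and $\|\varphi\|_2^2\asymp|T|$. Consequently,
$$\|1_T(P_{j+1}-P_j)g\|_\infty\lesssim M_j\sum_\varphi|\langle g,\varphi\rangle| . \tag{11}$$

**Lemma 3.** *Each such $\varphi$ satisfies $|G^*\varphi(y)|\lesssim M_j^{-k/d}\omega_T(y)$. Moreover, $\|v-P_Lv\|_q\lesssim N^{a-k/d}$.*

*Proof.* Let $\ell=2^{-j}$. The function $\varphi$ is supported in $T$ and is orthogonal to polynomials of degree at most $k$.

If $\operatorname{dist}(y,T)\ge\ell$, subtract the Taylor polynomial of degree $k$ of $G(\cdot,y)$. By (2), $|G^*\varphi(y)|\lesssim\ell^{d+k+1}\operatorname{dist}(y,T)^{-d-1}$. Otherwise, use (3) with $r=k-1$ and (2) to get
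$$|G^*\varphi(y)|\lesssim\ell^{k-1}\int_T|x-y|^{1-d}\,dx\lesssim\ell^k .$$
This proves the first claim.

It follows that $|\langle v,\varphi\rangle|\lesssim\ell^k\int\omega_T|R|$. We have $\int\omega_T\lesssim1/M_j$ and $\sum_{T\in\mathcal D_j}\omega_T\lesssim1$. So (11) and Hölder's inequality give $\|(P_{j+1}-P_j)v\|_q\lesssim2^{-jk}\|R\|_q$. Since $v$ is continuous, $P_jv\to v$ uniformly. Sum over $j\ge L$, and note that (8) implies $\|R\|_q\le N^a$. ∎

Define
$$\sigma_T^2=\sum_Q\frac{\omega_{TQ}^2V_Q}{N_Q},\qquad \Sigma_j=\Big(\mathbb E\sum_{T\in\mathcal O_j}\sigma_T^q\Big)^{1/q}.$$

**Lemma 4.** *For $p\le q<\infty$ and $j_0\le j<L$,*
$$(\mathbb E\|e_j\|_q^q)^{1/q}\lesssim q\,\frac{M_j^{1-1/q-k/d}}N\,\big(\Sigma_j+N^{1/p}\big).$$

*Proof.* Condition on the pilot, which fixes the numbers $N_Q$ and the set $\mathcal O_j$. Let $\psi=G^*\varphi$ for a basis function $\varphi$ of $T$. Since $P_L\varphi=\varphi$,
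$$\langle e,\varphi\rangle=\int R\psi-\sum_{Q,i}\frac{(R\psi)(Y_{Q,i})}{NN_Q}.$$
This is a sum of independent centered variables. By Lemma 3, its variance is $\lesssim M_j^{-2k/d}N^{-2}\sigma_T^2$. The term $(Q,i)$ has absolute value $\lesssim M_j^{-k/d}\omega_{TQ}b_Q/(NN_Q)$. Using $\omega_{TQ}\le1\le N_Q$, Rosenthal's inequality bounds the conditional $L_q$ norm of $\langle e,\varphi\rangle$ by a constant times
$$q\,\frac{M_j^{-k/d}}N\Big[\sigma_T+\Big(\sum_Q\omega_{TQ}b_Q^q\Big)^{1/q}\Big].$$
By (8) and (9),
$$\sum_{T\in\mathcal D_j}\sum_Q\omega_{TQ}b_Q^q\lesssim N^{q/p}. \tag{12}$$
Apply (11), sum the $q$-th powers over the disjoint cubes of $\mathcal O_j$, and average over the pilot. ∎

### F.3 The Three Variants

Fix $j$, let $p\le q<\infty$, and write $M=M_j$.

**PILOT-0.** We have $\sigma_T^2\le\sum_Q\omega_{TQ}^2b_Q^2$. Use $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$ if $p\le2$, and Hölder's inequality with (9) if $p>2$. In both cases,
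$$\sigma_T\lesssim(N/M)^{(1/2-1/p)_+}\Big(\sum_Q\omega_{TQ}b_Q^p\Big)^{1/p}.$$
Since $q\ge p$, this gives $\Sigma_j\lesssim(N/M)^{(1/2-1/p)_+}N^{1/p}$. Lemma 4 yields
$$(\mathbb E\|e_j\|_q^q)^{1/q}\lesssim q\,M^{a-k/d}(M/N)^{\min(1/2,\,1-1/p)}. \tag{13}$$

**Cubes that the pilot underestimates.** For the other variants, $2<p<q$. Let
$$W_T=\mathbb E\widehat W_T=\sum_Q\omega_{TQ}V_Q\ge\sigma_T^2 .$$
Cubes with $W_T=0$ contribute nothing to $\Sigma_j$, and we ignore them. Call $T$ *bad* if $\widehat W_T<W_T/2$, and *good* otherwise.

The summands of $\widehat W_T$ are independent and bounded by $\tau_T=\max_Q\omega_{TQ}b_Q^2$. Chernoff's inequality, followed by maximization over $W_T$, gives
$$\mathbb E\big[\sigma_T^q1_{T\text{ bad}}\big]\le W_T^{q/2}e^{-W_T/(8\tau_T)}\le(4q\tau_T)^{q/2}\le(4q)^{q/2}\sum_Q\omega_{TQ}b_Q^q .$$
By (12), bad cubes contribute $\lesssim\sqrt q\,N^{1/p}$ to $\Sigma_j$.

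**Good cubes in PILOT-C.** By construction, $N_Q\ge M\omega_{TQ}\widehat W_T/(i_j^2N)$. Hence
$$\sigma_T^2\le\frac{i_j^2N}M\cdot\frac{W_T}{\widehat W_T}\le\frac{2i_j^2N}M .$$
Good cubes therefore contribute $\lesssim i_jM^{1/q}(N/M)^{1/2}$ to $\Sigma_j$.

**Good cubes in PILOT-E.** Hölder's inequality and (9) give
$$\sigma_T^2\le2\widehat W_T\lesssim(N/M)^{1-2/p}\mu_T^{2/p}.$$
The splitting rule and the bound $\sum_T\mu_T\lesssim N$ imply
$$\sum_{T\in\mathcal O_j}\mu_T^{q/p}\lesssim N\,(i_j^2N/M_*)^{q/p-1}.$$
The contribution of good cubes to $\Sigma_j$ is thus at most a constant times
$$(N/M)^{1/2-1/p}N^{1/p}(i_j^2/M_*)^a=i_j^{2a}(M/M_*)^aM^{1/q}(N/M)^{1/2}.$$

Since $2a\le1$ and $M\ge M_*$, Lemma 4 gives the following bound for both adaptive variants:
$$(\mathbb E\|e_j\|_q^q)^{1/q}\lesssim q^{3/2}\Big[M^{a-k/d}\Big(\frac MN\Big)^{1-1/p}+i_j\Big(\frac M{M_*}\Big)^aM^{-k/d}\Big(\frac MN\Big)^{1/2}\Big]. \tag{14}$$

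### F.4 Summing over Scales

Let $q<\infty$. The bound (13) and the first term of (14) are geometric in $j$. For regular parameters, their sums are at most a constant times the sum of their values at $M=M_*$ and $M=N$. At a critical exponent we lose a factor $L\lesssim\log(n+1)$.

Under (1), the second term of (14) is $i_j$ times a decreasing geometric sequence. Its sum is $\lesssim M_*^{-k/d}(M_*/N)^{1/2}$.

Insert these bounds and Lemma 3 into (10), with $\lambda\asymp n^{-s/d}$. This gives $\mathcal R_0$ for PILOT-0 and $\mathcal R_1$ for the other two variants.

**The maximum norm.** For $q=\infty$, put $q'=p+1+\log N$. Each $e_j$ is piecewise polynomial on $\mathcal D_L$, so
$$\|e_j\|_\infty\lesssim N^{1/q'}\|e_j\|_{q'}\lesssim\|e_j\|_{q'} .$$
The variants do not depend on $q$, so (13) and (14) apply with $q'$. Replacing $1/p-1/q'$ by $a=1/p$ only increases those bounds. The same summation then loses at most $(q')^{3/2}(L+1)\lesssim\log^3(n+1)$.

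**Small budgets.** If $n<C_*$, output zero. If $m<C_*\le n$, then $\mathcal R_0\asymp\mathcal R_1$. In this case run PILOT-0 with $j_0=0$, omit the experiments, and output $\tilde u$. The bound (10) then holds with the extra term $\lambda\,\mathbb E\|P_0e\|_q$. For a bounded basis $\varphi$ of $\mathbb P$ on the whole torus, $G^*\varphi$ is bounded. The proof of Lemma 4 therefore applies to $P_0e$ and bounds it by (13) with $M=1$. ∎

## Appendix G: Proof of Corollary 1

Part 1 combines Theorems 1 and 2.

For part 2, suppose first that (1) fails. Then $a=0$ or $\gamma=0$, and $\mathcal R_0\asymp\mathcal R_1$ as shown in Appendix F. Under (1), the last term of $\mathcal R_0$ dominates the other two. Dividing by it gives
$$\frac{\mathcal R_1}{\mathcal R_0}\asymp\Big(\frac mn\Big)^{k/d-1/2-a}+\Big(\frac mn\Big)^{1/2-1/p}+m^{-a}\asymp\frac1{\min\{m^a,(n/m)^\gamma\}}.$$
The minimum is at most $n^{a\gamma/(a+\gamma)}$. Since $a+\gamma\le1/2$, this exponent is at most $(a+\gamma)/4\le1/8$.

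For part 3, the lower bounds follow from Theorem 1 with the larger budgets $(1,n)$ and $(m,m)$. The rule for $m=1$ in Appendix F uses no experiments, which gives the first upper bound. For the second, $\mathcal U$ is bounded in $W^{s+k}_p$. Interpolate $u$ with degree $s+k-1$ in each variable on $\asymp m$ congruent cubes. The estimate (3), with $s+k$ in place of $s$, gives an $L_q$ error $\lesssim m^{a-(s+k)/d}$. ∎
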